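# Capacity of Gaussian Steganographic Channels with Composite Linear Steganalyzers

Claude

*Autonomous unpublished manuscript*

*Abstract*—How many linear classifiers must an adversary run in series to hold a hider to the rate of perfect security? This work answers the question for the Gaussian stego-channel of Harmsen and Pearlman. Covers are white Gaussian with variance $c$. White Gaussian noises of variances $\sigma_e^2<c$ and $\sigma_a^2$, not both zero, act before and after the steganalyzer. The steganalyzer applies $n^\lambda$ deterministic linear tests to $n$ samples and is triggered if any test is. It is known to the encoder and has vanishing false-alarm probability. The least secure capacity it can enforce is infinite for $\lambda\le1$, and for $\lambda>1$ equals

$$\frac12\log\frac{c+\sigma_a^2+(\sqrt c-\sigma_e\sqrt\lambda)_+^2/(\lambda-1)}{\sigma_e^2+\sigma_a^2}.$$

Thus $n^{c/\sigma_e^2}$ tests enforce the perfectly secure rate, and no smaller power of $n$ does. Without encoder noise, no polynomial number suffices.

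The proof rests on a dimension-free estimate for polyhedra. It implies that an intersection of $N$ halfspaces with Gaussian measure bounded below keeps measure at least $\exp(-N^{1-t^2+o(1)})$ when shrunk by a fixed factor $t\in(0,1)$. This exponent is optimal.

*Index Terms*—Steganographic capacity, composite steganalyzer, linear classifier, Gaussian measure, small-ball probability

## I. Introduction

### A. Background

Harmsen and Pearlman [1] attach a secure capacity to a channel together with a detection function. A distinctive feature of their model is that noise acts on the signal before the detector sees it. For Gaussian noise and the steganalyzer that compares the empirical variance with $c$, they obtain the capacity [1, Thm. 4.2]

$$C_\infty:=\frac12\log\frac{c+\sigma_a^2}{\sigma_e^2+\sigma_a^2}. \tag{1}$$

If covers are white Gaussian with variance $c$, no steganalyzer with vanishing false alarms can enforce a lower rate. Indeed, a Gaussian input of variance $c-\sigma_e^2$ reproduces the cover distribution exactly and achieves (1).

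They also introduce composite steganalyzers, in which several detectors are run in series, and show that composition cannot raise the capacity [1, Thm. 2.12]. This leaves open how far composition can lower it. We ask this for the simplest detectors in use, linear classifiers such as linear support vector machines.

We find the exact trade-off between the polynomial order of the number of classifiers and the capacity. It has two transitions. The capacity becomes finite once the order exceeds one, and it reaches (1) when the order equals the cover-to-noise ratio $c/\sigma_e^2$. The second transition exists only because noise precedes the detector.

### B. Previous Work

Cachin [2] and Wang and Moulin [3] measure security by comparing the stego and cover distributions, which leaves the detector unrestricted. Hopper, Langford and von Ahn [4] require security against all efficient detectors at once. Here, as in [1], the detector is fixed first and the encoder exploits it. The same order of quantifiers defines the metric pseudoentropy of Barak, Shaltiel and Wigderson [5]. Ensembles of linear classifiers are standard in steganalysis [6], although there they are combined by voting. We know of no earlier determination of secure capacity as a function of the number of classifiers.

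The closest geometric work approximates the ball, which is the permissible set of the variance steganalyzer. De, Nadimpalli and Servedio [7] show that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient for small constant error in Gaussian measure. For constant relative error in volume, exponentially many are needed [8], [9]. We show that, behind noise, polynomially many already match the ball in capacity. Our converse uses a random polyhedron, as do Nazarov [10] and [7].

The harder direction is achievability against every choice of classifiers. It requires a lower bound on the measure of a shrunken polyhedron. The S-inequality [11] and the general estimates of [12], [13] bound such probabilities from above. Mourtada [14] gives two-sided estimates through local geometric quantities of the individual body, whereas we need the worst case for a given number of facets. The Khatri–Šidák inequality [15], [16], as used by Gluskin [17], gives the desired bound when all $N$ facets are at distance at least $\sqrt{2\log N}$ from the origin. Correlated tests can have much lower thresholds without raising false alarms, so this case is not enough. Theorem 3.1 removes all assumptions on thresholds and correlations, with no loss in the exponent.

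Three devices in the proof come from elsewhere. Residual variances were used to bound Gaussian maxima by Hartigan [18]. Counting short greedy certificates goes back to Kleitman and Winston [19]. Projecting a Gaussian vector onto a convex set, with the displacement controlled by concentration, is the idea behind Rothvoss's discrepancy algorithm [20].

### C. Groundwork

*1) Notation:* Logarithms are natural, $|x|$ is the Euclidean norm, and $z_+=\max(z,0)$. The standard Gaussian measure is $\gamma$, or $\gamma_H$ on a subspace $H$. The symbols $G,G',G''$ denote independent standard Gaussian vectors, and $\bar\Phi$ is the standard normal tail.

*2) Channels:* When $x\in\mathbb R^n$ is sent, the steganalyzer receives $Y$ and the decoder receives $Z$, where

$$Y=x+\sigma_eG',\qquad Z=Y+\sigma_aG''.$$

These are the encoder-noise channel $\mathbf W$ and the attack channel $\mathbf A$. Throughout,

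$$0\le\sigma_e^2<c,\qquad \sigma^2:=\sigma_e^2+\sigma_a^2>0. \tag{2}$$

*3) Secure Capacity:* A steganalyzer is a map $g_n:\mathbb R^n\to\{0,1\}$, and its *permissible set* is $g_n^{-1}(0)$. A code has $M_n$ equally likely codewords and a decoder. Its average error probability is $\epsilon_n$, and its detection probability is $\delta_n=\Pr\{g_n(Y)=1\}$.

For $\mathbf g=\{g_n\}$, the *secure capacity* $C(\mathbf W,\mathbf g,\mathbf A)$ is the supremum of $\liminf\frac1n\log M_n$ over code sequences with $\epsilon_n,\delta_n\to0$. As in [1], the code may depend on $\mathbf g$, and there is no distortion or power constraint.

*4) Banks:* A *linear test* is triggered by $y$ when $\langle y,u\rangle>b$, for a fixed unit vector $u$ and a fixed real $b$. A *bank of size $N$* is the composite of at most $N$ linear tests, triggered when at least one of them is. Its permissible set is an intersection of at most $N$ closed halfspaces, which we call an *$N$-polyhedron*. A sequence of banks has *order* $\lambda>0$ if its sizes satisfy $N_n\le n^{\lambda+o(1)}$.

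*5) False Alarms:* An innocent signal reaches the steganalyzer with distribution $\mathcal N(0,cI_n)$. The false-alarm probability is therefore $\alpha_n=\Pr\{g_n(\sqrt c\,G)=1\}$. The quantity to be determined is

$$C_\lambda:=\inf\{C(\mathbf W,\mathbf g,\mathbf A):\ \mathbf g\text{ is a sequence of banks of order }\lambda,\ \alpha_n\to0\}.$$

## II. Secure Capacity Formula

### A. Main Results

Put $P_\lambda=\infty$ for $\lambda\le1$. For $\lambda>1$ put

$$P_\lambda:=c-\sigma_e^2+\frac{(\sqrt c-\sigma_e\sqrt\lambda)_+^2}{\lambda-1}
=\begin{cases}\dfrac{(\sqrt{\lambda c}-\sigma_e)^2}{\lambda-1},&\lambda\sigma_e^2\le c,\\[2mm] c-\sigma_e^2,&\lambda\sigma_e^2\ge c.\end{cases} \tag{3}$$

Let $R_\lambda:=\frac12\log(1+P_\lambda/\sigma^2)$.

*Theorem 2.1 (Capacity Against Banks):* Under (2), $C_\lambda=R_\lambda$ for every $\lambda>0$. For $\lambda>1$ the infimum is attained by banks of size $\lfloor n^\lambda\rfloor$.

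This follows at once from the next two statements, which are proved in Section IV.

*Theorem 2.2 (Achievability):* Assume (2). Fix $\lambda>0$, sizes $N_n\le n^{\lambda+o(1)}$, a rate $0<R<R_\lambda$ and $p\in(0,1)$. There is a sequence of decoders for $M_n=\lceil e^{nR}\rceil$ messages such that, for every bank of size $N_n$ with $\alpha_n\le1-p$, some encoder gives

$$\epsilon_n=o(1),\qquad \delta_n\le\alpha_n+o(1).$$

The decoders and the $o(1)$ bounds do not depend on the bank.

*Theorem 2.3 (Strong Converse):* Assume (2) and let $\lambda>1$. There are banks of size $\lfloor n^\lambda\rfloor$ with $\alpha_n\to0$ against which every code sequence with $\liminf\frac1n\log M_n>R_\lambda$ satisfies

$$\liminf_{n\to\infty}(\epsilon_n+\delta_n)\ge1.$$

Below $R_\lambda$, then, a bank flags the hider asymptotically no more often than it flags innocent traffic. The two theorems also show that $C_\lambda$ is unchanged if limiting error and detection probabilities $\epsilon,\delta$ with $\epsilon+\delta<1$ are allowed.

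### B. Gaussian Results

The following known facts will be used.

**(F1)** For $z\ge1$,
$$\frac{e^{-z^2/2}}{2z\sqrt{2\pi}}\le\bar\Phi(z)\le\frac{e^{-z^2/2}}{z\sqrt{2\pi}}.$$
Also $2\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$.

**(F2)** (Maurey [21].) For closed $D$ with $\gamma(D)>0$, we have $E\,e^{\operatorname{dist}(G,D)^2/4}\le1/\gamma(D)$. In particular, $E\operatorname{dist}(G,D)^2\le4\log(1/\gamma(D))$.

**(F3)** If $F=-F$ is closed and convex and $H$ is a subspace, then $\gamma_H(F\cap H)\ge\gamma(F)$. Indeed, the measure of a section parallel to $H$ is an even function of the offset, and is log-concave by Prékopa's theorem [22].

**(F4)** (Khatri [15], Šidák [16].) For such $F$ and slabs $S_i=\{x:|\langle x,u_i\rangle|\le b_i\}$, we have $\gamma(F\cap\bigcap_iS_i)\ge\gamma(F)\prod_i\gamma(S_i)$.

**(F5)** (Slepian [23].) Let $u_1,\dots,u_m$ be unit vectors with pairwise inner products at most $\mu\in[0,1]$. Then $\max_i\langle G,u_i\rangle$ stochastically dominates $\sqrt\mu\,\zeta_0+\sqrt{1-\mu}\,\max_{1\le i\le m}\zeta_i$, where the $\zeta_i$ are independent standard normals.

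**(F6)** If $U$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, and $|v|=1$, then $\Pr\{\langle U,v\rangle\ge\tau\}\le(1-\tau^2)^{(n-1)/2}$ for $0<\tau<1$. For $0<h\le1$ the sphere has an $h$-net with at most $(3/h)^n$ points.

## III. Dilation of Permissible Sets

This section shows that a polyhedron which accepts standard Gaussian signals must pass close to most Gaussian signals of larger variance. No constant here depends on the dimension.

*Theorem 3.1 (Dilation):* Fix $p\in(0,1)$, $s>1$ and $\theta>1-s^{-2}$. For $N\ge N_0(p,s,\theta)$, every $N$-polyhedron $K$ with $\gamma(K)\ge p$ satisfies

$$E\operatorname{dist}(sG,K)^2\le N^\theta. \tag{4}$$

### A. Symmetric Polyhedra

*Lemma 3.1:* Fix $\theta\in(0,1)$ and put $t=\sqrt{1-\theta}$. Suppose

$$K=\{y:|\langle y,u_i\rangle|\le b_i,\ i=1,\dots,N\}$$

has $\gamma(K)\ge7/8$. Then for $N\ge N_0(\theta)$,

$$E\operatorname{dist}(G,tK)^2\le5N^\theta(\log N)^2.$$

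*Proof:* Let $L=\sqrt{2\log N}$ and $m=\lceil N^\theta\log N\rceil$. For $J\subseteq\{1,\dots,N\}$, let $E_J$ be the span of $\{u_j:j\in J\}$, and let $d_i(J)=\operatorname{dist}(u_i,E_J)$. Define the closed, convex, symmetric set

$$F_J=\{x:\ t|\langle x,u_i\rangle|+\theta L\,d_i(J)\le b_i\ \text{ for all }i\}. \tag{5}$$

Call $x$ *good* if $\Pr\{tx+\sqrt\theta\,G\in K\}\ge3/4$. Since $tG'+\sqrt\theta\,G$ is standard Gaussian, Markov's inequality shows that the good points have measure at least $1/2$.

**Step 1: every good point lies in some $F_J$ with $|J|<m$.**

Suppose that a good $x$ does not. Start from $J_0=\emptyset$. For $k=1,\dots,m$ we have $x\notin F_{J_{k-1}}$, so some index $i_k$ violates (5). Put $J_k=J_{k-1}\cup\{i_k\}$ and $\Delta_k=d_{i_k}(J_{k-1})$. Choose $v_k=\pm u_{i_k}$ with $\langle x,v_k\rangle\ge0$. Then

$$t\langle x,v_k\rangle+\theta L\Delta_k>b_{i_k}.$$

Consequently, $tx+\sqrt\theta\,G\in K$ implies $\langle G,v_k\rangle<\sqrt\theta L\Delta_k$ for all $k$. This event has probability at least $3/4$, and so does the same event for $-G$. Hence

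$$\Pr\{|\langle G,v_k\rangle|<\sqrt\theta L\Delta_k\ \text{ for all }k\le m\}\ge\tfrac12. \tag{6}$$

In particular every $\Delta_k$ is positive.

Given $\langle G,v_1\rangle,\dots,\langle G,v_{k-1}\rangle$, the variable $\langle G,v_k\rangle$ is normal with variance $\Delta_k^2$. Whatever its conditional mean, it satisfies the $k$th inequality with probability at most $1-2\bar\Phi(\sqrt\theta L)$. The left side of (6) is therefore at most $\exp(-2m\bar\Phi(\sqrt\theta L))$. By (F1), $m\bar\Phi(\sqrt\theta L)$ is at least a constant times $\sqrt{\log N}$. This contradicts (6) for large $N$.

**Step 2: a large subset of $tK$ in a subspace of small codimension.**

There are at most $N^m$ sets $J$ with $|J|<m$. By Step 1, one of them satisfies $\gamma(F_J)\ge\frac12N^{-m}$. Fix it, let $H=E_J^\perp$, and put

$$D=\{x\in F_J\cap H:\ |\langle x,u_i\rangle|\le tL\,d_i(J)\ \text{ for all }i\}.$$

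Under $\gamma_H$, the variable $\langle x,u_i\rangle$ is centered normal with variance $d_i(J)^2$. By (F1), each added slab has measure at least $1-N^{-t^2}$. Applying (F3), and then (F4) within $H$, we get for large $N$

$$\gamma_H(D)\ge\tfrac12N^{-m}(1-N^{\theta-1})^N\ge\tfrac12N^{-m}e^{-2N^\theta}. \tag{7}$$

For $x\in D$, the identity $t^2+\theta=1$ gives

$$\frac{|\langle x,u_i\rangle|}{t}=t|\langle x,u_i\rangle|+\frac\theta t|\langle x,u_i\rangle|\le t|\langle x,u_i\rangle|+\theta L\,d_i(J)\le b_i.$$

Thus $D\subseteq tK$.

**Step 3: concentration.**

Split $G$ into its components in $E_J$ and $H$. By (F2) within $H$ and by (7),

$$E\operatorname{dist}(G,D)^2\le m+4\left(\log2+m\log N+2N^\theta\right)=(4+o(1))N^\theta(\log N)^2.\qquad∎$$

### B. General Polyhedra

*Proof of Theorem 3.1:* Choose $\eta>0$ so small that $t=1/(s(1+\eta))$ satisfies $\theta':=1-t^2<\theta$. Choose $r>0$ with $e^{-\eta^2r^2/4}\le p/16$, put $q=\bar\Phi(r)$, and choose $r'>0$ with $2\bar\Phi(r')\le pq/2$.

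We first pass to a section that contains the centered ball of radius $r$. If $K$ does not contain this ball, then $K\subseteq\{y:\langle y,u\rangle\le r\}$ for some unit vector $u$. Writing $K_z=\{y\in u^\perp:y+zu\in K\}$, Fubini's theorem gives

$$\gamma(K)\le\frac{pq}2+(1-q)\sup_{|z|\le r'}\gamma_{u^\perp}(K_z).$$

Now $\gamma(K)\ge p$ and $(1-q/2)/(1-q)>1+q/2$. Hence some $K_z$ with $|z|\le r'$ has measure at least $(1+q/2)\gamma(K)$. It is an $N$-polyhedron in $u^\perp$, so the step can be repeated.

The process stops after $k\le\log(1/p)/\log(1+q/2)$ steps, with the ball condition counted as satisfied in dimension zero. We obtain a subspace $H$ of codimension $k$, a vector $v\perp H$ with $|v|^2\le kr'^2$, and an $N$-polyhedron $K'\subseteq H$ such that

$$v+K'\subseteq K,\qquad\gamma_H(K')\ge p,\qquad K'\supseteq\{y\in H:|y|\le r\}.$$

By convexity, $(1+\eta)K'=K'+\eta K'$ contains the $\eta r$-neighborhood of $K'$ in $H$. By (F2) and Markov's inequality, its measure is at least $15/16$. Therefore $K''=(1+\eta)(K'\cap-K')$ is an intersection of at most $N$ symmetric slabs and has measure at least $7/8$.

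Since $tK''\subseteq K'/s$, Lemma 3.1 with exponent $\theta'$, applied in $H$, yields

$$E\operatorname{dist}(sG,K)^2\le k(s^2+r'^2)+5s^2N^{\theta'}(\log N)^2.$$

The right side is at most $N^\theta$ for large $N$. ∎

## IV. Additive Noise Stego-Channels

In Sections IV-A and IV-B all signals are rescaled so that $c=1$.

### A. Achievability

One decoder has to serve all banks. For this we reduce to finitely many permissible sets.

*Lemma 4.1:* Let $N_n\ge1$ be polynomially bounded and let $p\in(0,1)$. There are families $\mathcal F_n$ of $(N_n+2n)$-polyhedra in $\mathbb R^n$, each of measure at least $p/2$, with $\log|\mathcal F_n|$ polynomially bounded and with the following property. For large $n$, every $N_n$-polyhedron $K_0$ with $\gamma(K_0)\ge p$ contains some $K\in\mathcal F_n$ with $\gamma(K)\ge\gamma(K_0)-o(1)$, uniformly in $K_0$.

The proof is in Appendix A.

*Proof of Theorem 2.2:* Since $P_\lambda\to\infty$ as $\lambda\downarrow1$, the case $\lambda\le1$ follows from the case $\lambda>1$. Assume $\lambda>1$.

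**Parameters.** For $\sigma_e\le\rho\le1$ and $s>1$, put

$$\kappa=\sqrt{\rho^2-\sigma_e^2}+(1-\rho)s.$$

Take first $s=\sqrt{\lambda/(\lambda-1)}$ and $\rho=\min(1,\sigma_e\sqrt\lambda)$. If $\rho=1$, then $\kappa^2=1-\sigma_e^2$. Otherwise,

$$\kappa=\sigma_e\sqrt{\lambda-1}+\frac{(1-\sigma_e\sqrt\lambda)\sqrt\lambda}{\sqrt{\lambda-1}}=\frac{\sqrt\lambda-\sigma_e}{\sqrt{\lambda-1}}.$$

In both cases $\kappa^2=P_\lambda$. By continuity we may fix $\rho\in(\sigma_e,1]$, $s>1$ and $\theta$ such that

$$1-s^{-2}<\theta<\frac1\lambda,\qquad R<\frac12\log\left(1+\frac{\kappa^2}{\sigma^2}\right). \tag{8}$$

**Encoder.** For $K\in\mathcal F_n$, let $\Pi_K$ be the nearest-point projection onto $K$, and define

$$\psi_K(\xi)=\sqrt{\rho^2-\sigma_e^2}\;\xi+(1-\rho)\,\Pi_K(s\xi). \tag{9}$$

The vector $S=\rho^{-1}\big(\sqrt{\rho^2-\sigma_e^2}\,G+\sigma_eG'\big)$ is standard Gaussian, and

$$\psi_K(G)+\sigma_eG'=\rho S+(1-\rho)\Pi_K(sG).$$

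By convexity, this point belongs to $K$ whenever $S$ does. Hence

$$\Pr\{\psi_K(G)+\sigma_eG'\notin K\}\le1-\gamma(K). \tag{10}$$

Also $|\psi_K(\xi)-\kappa\xi|\le\operatorname{dist}(s\xi,K)$. Put $r_n=\sqrt n/\log n$. Theorem 3.1 and $\lambda\theta<1$ give, uniformly in $K$,

$$\Pr\{|\psi_K(G)-\kappa G|>r_n\}\le\frac{(N_n+2n)^\theta}{r_n^2}\to0. \tag{11}$$

Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{M_n}$. For each $K\in\mathcal F_n$, consider the averages over $j$ of

$$\Pr\{\psi_K(\xi_j)+\sigma_eG'\notin K\mid\xi_j\}\quad\text{and}\quad\mathbf 1\{|\psi_K(\xi_j)-\kappa\xi_j|>r_n\}. \tag{12}$$

By Hoeffding's inequality, each average exceeds its mean by more than $1/n$ with probability at most $\exp(-2M_n/n^2)$. Here $M_n$ is exponential in $n$, while $\log|\mathcal F_n|$ is polynomial. So with probability tending to one, none of the $2|\mathcal F_n|$ averages does.

**Decoder.** Given $Z$, the decoder selects an index $j$ maximizing the cosine of the angle between $Z$ and $\xi_j$. This rule does not involve $K$.

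By (8), there are $0<\tau_1<\tau_2<\kappa/\sqrt{\kappa^2+\sigma^2}$ with $R<-\frac12\log(1-\tau_1^2)$. Let $j$ be the uniformly chosen message, and put $Z^\circ=\kappa\xi_j+\sigma_eG'+\sigma_aG''$. Let $\Omega$ be the event that

$$|Z^\circ|\ge\tfrac12\sigma\sqrt n,\qquad\cos(Z^\circ,\xi_j)\ge\tau_2,\qquad\cos(Z^\circ,\xi_i)\le\tau_1\ \text{ for all }i\ne j.$$

The first two conditions hold with probability tending to one by the law of large numbers. By (F6), the third fails with probability at most $M_n(1-\tau_1^2)^{(n-1)/2}\to0$.

By Markov's inequality, we can now fix $\xi_1,\dots,\xi_{M_n}$ so that $\Omega$ has conditional probability $1-o(1)$ and no average in (12) exceeds its mean by more than $1/n$.

**Error and detection.** Given a bank with permissible set $K_0$, choose $K\subseteq K_0$ as in Lemma 4.1, and send $\psi_K(\xi_j)$ for message $j$. By (10) and (12),

$$\delta_n\le1-\gamma(K)+1/n\le\alpha_n+o(1).$$

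By (11) and (12), $|Z-Z^\circ|\le r_n$ for all but a fraction $o(1)$ of the messages. For these messages, on $\Omega$, the unit vectors along $Z$ and $Z^\circ$ differ by at most $4r_n/(\sigma\sqrt n)$. This is eventually less than $(\tau_2-\tau_1)/2$, and the decoder is then correct. Thus $\epsilon_n=o(1)$, uniformly in the bank. ∎

### B. Converse

We construct a bank that imposes the power constraint $P_\lambda$ in every direction at once.

*Lemma 4.2:* Let $\lambda>1$ and $0\le\sigma_e<1$. There are $\lfloor n^\lambda\rfloor$-polyhedra $K_n\subseteq\mathbb R^n$ with $\gamma(K_n)\to1$ such that, for every $P>P_\lambda$,

$$\sup_{|x|^2\ge nP}\Pr\{x+\sigma_eG'\in K_n\}\to0. \tag{13}$$

*Proof:* Put $\theta=\max(1/\lambda,\sigma_e^2)\in(0,1)$. Both cases of (3) give

$$\sqrt{(1-\theta)P_\lambda}+\sigma_e\sqrt\theta=1. \tag{14}$$

Let $N=\lfloor n^\lambda\rfloor$, $L=\sqrt{2\log N}$ and $m=\lceil N^\theta(\log n)^2\rceil$. For large $n$, define $\ell$ by $\bar\Phi(\ell)=2m/N$. By (F1), $\ell=(\sqrt{1-\theta}+o(1))L$.

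Draw independent standard Gaussian vectors $G_1,\dots,G_N$, put $u_i=G_i/|G_i|$, and fix a $(1/n)$-net of the unit sphere with at most $(3n)^n$ points. With probability tending to one, the following hold.

1. $|G_i|\le\sqrt n+n^{1/4}$ for all $i$.
2. $\langle u_i,u_j\rangle\le n^{-1/4}$ for all $i\ne j$.
3. For every net point $v$, at least $m$ indices satisfy $\langle G_i,v\rangle\ge\ell$.

The first fails with probability at most $Ne^{-\sqrt n/2}$, by concentration of the norm. The second follows from (F6) and a union bound. In the third, each count is binomial with mean $2m$, so it is below $m$ with probability at most $e^{-m/4}$. Since $\theta\ge1/\lambda$, we have $m\ge\frac12n(\log n)^2$, and hence $(3n)^ne^{-m/4}\to0$.

Fix vectors with these properties and let

$$K_n=\{y:\langle y,u_i\rangle\le L,\ i=1,\dots,N\}.$$

Then $1-\gamma(K_n)\le N\bar\Phi(L)\to0$.

Let $|x|^2\ge nP$, and apply property 3 at a net point within $1/n$ of $x/|x|$. For large $n$ this gives a set $I$ of $m$ indices such that, for $i\in I$,

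$$\langle x,u_i\rangle\ge\sqrt{nP}\left(\frac{\ell}{\sqrt n+n^{1/4}}-\frac1n\right)=\left(\sqrt{(1-\theta)P}+o(1)\right)L.$$

Next, $\sqrt{2\log m}/L\to\sqrt\theta$. By property 2 and (F5), for each fixed $\eta>0$,

$$\Pr\Big\{\max_{i\in I}\langle G',u_i\rangle\ge(\sqrt\theta-\eta)L\Big\}\to1$$

uniformly in $I$. On this event,

$$\max_i\langle x+\sigma_eG',u_i\rangle\ge\left(\sqrt{(1-\theta)P}+\sigma_e\sqrt\theta-\eta+o(1)\right)L.$$

By (14) and $P>P_\lambda$, the right side exceeds $L$ when $\eta$ is small and $n$ is large. ∎

*Proof of Theorem 2.3:* Use the banks of Lemma 4.2. Given the code sequence, choose $P>P_\lambda$ and $\eta\in(0,1)$ with

$$\tfrac12\log(1+P/\sigma^2)+\eta<\liminf\tfrac1n\log M_n.$$

Let $q_n$ be the fraction of codewords with $|x|^2\ge nP$. By (13), $\delta_n\ge q_n-o(1)$.

For the remaining codewords we use the classical volume argument for the Gaussian channel. Uniformly over them, with probability $1-o(1)$,

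$$|Z|^2\le n(P+\sigma^2)(1+\eta),\qquad|Z-x|^2\ge n\sigma^2(1-\eta).$$

The first condition confines $Z$ to a ball of volume at most $(2\pi e(P+\sigma^2)(1+\eta))^{n/2}$. Under the second, the density of $Z$ given $x$ is at most $(2\pi\sigma^2)^{-n/2}e^{-n(1-\eta)/2}$. The decoding regions are disjoint, so

$$1-\epsilon_n\le q_n+o(1)+\frac{e^{n\eta}(1+P/\sigma^2)^{n/2}}{M_n}=q_n+o(1).$$

Therefore $\epsilon_n+\delta_n\ge1-o(1)$. ∎

### C. Noise Cases

We return to general $c$. By (3), $C_\lambda=C_\infty$ exactly when $\lambda\sigma_e^2\ge c$. The attack noise has no influence on this critical order.

*1) Passive Adversary:* If $\sigma_a=0$, the critical order is $c/\sigma_e^2=e^{2C_\infty}$. Each additional bit of perfectly secure capacity thus multiplies the required order by four. Table I gives an example.

TABLE I. CAPACITY FOR $c=16\sigma_e^2$, $\sigma_a=0$

| Size of bank | $n$ | $n^{1.1}$ | $n^{1.5}$ | $n^2$ | $n^4$ | $n^{16}$ or more |
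|---|---|---|---|---|---|---|
| Bits per sample | $\infty$ | 3.34 | 2.49 | 2.25 | 2.06 | 2 |

*2) Noiseless Encoder:* If $\sigma_e=0$ and $\lambda>1$, then

$$C_\lambda=\frac12\log\left(1+\frac{\lambda}{\lambda-1}\cdot\frac c{\sigma_a^2}\right)>C_\infty.$$

Against $n^2$ tests, for example, the hider can signal with nearly twice the power of the cover.

### D. Geometric Intuition

The following heuristic explains (3) and is not part of the proofs. Take $N=n^\lambda$ tests in generic directions, with threshold $\sqrt c\,L$ where $L=\sqrt{2\log N}$.

A codeword of power $P$ raises about $N^\theta$ of the tests to the level $\sqrt{(1-\theta)P}\,L$. The encoder noise adds about $\sigma_e\sqrt\theta\,L$ to one of these. The encoder has $n$ degrees of freedom, so it can cheaply suppress any group of far fewer than $n$ tests. What remains is the requirement

$$\sqrt{(1-\theta)P}+\sigma_e\sqrt\theta\le\sqrt c\qquad\text{for }1/\lambda\le\theta\le1.$$

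Among all $\theta\in[0,1]$, the most restrictive is $\theta=\sigma_e^2/c$, which gives $P\le c-\sigma_e^2$. The adversary can use this value only when $\lambda\ge c/\sigma_e^2$.

## V. Previous Work Revisited

### A. The S-Inequality

Among symmetric convex sets of a given Gaussian measure, a slab keeps the most measure when shrunk [11]. Theorem 3.1 identifies the other extreme at the level of exponents. For a given number of facets, a cube keeps the least.

*Theorem 5.1 (Shrunken Polyhedra):* Fix $p,t\in(0,1)$. As $N\to\infty$, the infimum of $\gamma(tK)$ over all $N$-polyhedra of any dimension with $\gamma(K)\ge p$ is

$$\exp\left(-N^{1-t^2+o(1)}\right).$$

*Proof:* For $\eta\in(0,1)$, define $s>1$ by $(1-\eta)^2s^2+\eta^2=t^{-2}$. Put $w=\frac{1-\eta}{\eta}(sG-\Pi_K(sG))$. Then $G/t$ has the same distribution as

$$(1-\eta)sG+\eta G'=(1-\eta)\Pi_K(sG)+\eta(G'+w),$$

which lies in $K$ whenever $G'+w$ does.

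For fixed $w$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives $\gamma(K)^2\le e^{|w|^2}\Pr\{G'+w\in K\}$. By Jensen's inequality and Theorem 3.1, for every $\theta>1-s^{-2}$ and large $N$,

$$\gamma(tK)\ge p^2\exp(-E|w|^2)\ge p^2\exp(-N^\theta/\eta^2).$$

As $\eta\to0$ we have $s\to1/t$, which proves the lower bound.

For the upper bound, take $K=[-L,L]^{\lfloor N/2\rfloor}$ with $L=\sqrt{2\log N}$. By (F1), $\gamma(K)\to1$ and

$$\gamma(tK)=(1-2\bar\Phi(tL))^{\lfloor N/2\rfloor}=\exp\left(-N^{1-t^2+o(1)}\right).\qquad∎$$

### B. Approximating the Variance Steganalyzer

In [1], the sphere-packing account of (1) uses only the volume of the permissible set. For a centered ball of fixed Gaussian measure, the $n$th root of the volume tends to $\sqrt{2\pi e}$. Polynomially many facets cannot approximate this ball in the senses of [7]–[9]. The next result gives the exact exponential cost in volume.

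*Theorem 5.2 (Least Volume):* Fix $\lambda>1$ and $p\in(0,1)$. The infimum of $\operatorname{vol}(K)^{1/n}$ over $\lfloor n^\lambda\rfloor$-polyhedra $K\subseteq\mathbb R^n$ with $\gamma(K)\ge p$ tends to

$$\sqrt{2\pi e\,\frac{\lambda}{\lambda-1}}.$$

*Proof:* Lemma 4.2 with $\sigma_e=0$ places $K_n$ inside the ball of radius $\sqrt{nP}$, for every $P>\lambda/(\lambda-1)$ and large $n$. This gives the upper bound.

For the lower bound, fix $1<s<\sqrt{\lambda/(\lambda-1)}$ and $\eta\in(0,1)$. By Theorem 5.1, $\Pr\{sG\in K\}\ge e^{-o(n)}$ uniformly in $K$. The event $|G|^2<(1-\eta)n$ has exponentially small probability. Off this event, the density of $sG$ is at most $(2\pi s^2e^{1-\eta})^{-n/2}$. Hence

$$\operatorname{vol}(K)\ge e^{-o(n)}(2\pi s^2e^{1-\eta})^{n/2}.$$

Take $n$th roots, then let $\eta\downarrow0$ and $s^2\uparrow\lambda/(\lambda-1)$. ∎

For $\sigma_e>0$, this volume is exponentially larger than that of the ball even when $\lambda\ge c/\sigma_e^2$ and the two capacities agree. The sphere-packing count therefore overestimates the capacity for the optimal banks. Their excess volume lies in corners that a noisy signal cannot reliably hit.

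## VI. Conclusions

For white Gaussian covers and noise, the best composite of $n^\lambda$ known linear tests limits the rate exactly as the power constraint $P_\lambda$ does. Randomly oriented tests with a common threshold are optimal. Against any other choice the hider reaches the same rate by a single convex projection, and the decoder need not know the tests.

The results concern deterministic tests, any one of which raises the alarm. Secret tests and voting rules are different models and are not covered. The case in which the cover and the encoder noise have different spectra remains open.

## Appendix A: Proof of Lemma 4.1

Write $N=N_n$ and $h=1/(Nn)$. Let $B=[-n,n]^n$, so that $|y|\le n^2$ on $B$. Fix an $(h/n^2)$-net of the unit sphere as in (F6).

Let $\mathcal F_n$ consist of the sets of measure at least $p/2$ obtained by intersecting $B$ with at most $N$ halfspaces $\{\langle y,u'\rangle\le b'\}$. Here $u'$ belongs to the net, $b'\in h\mathbb Z$ and $|b'|\le n^2+2$. Then $\log|\mathcal F_n|=O(Nn\log(Nn))$.

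Let $K_0$ be defined by constraints $\langle y,u_i\rangle\le b_i$ with $|u_i|=1$. For large $n$, the assumption $\gamma(K_0)\ge p$ forces $b_i\ge-n^2$. Constraints with $b_i>n^2$ hold throughout $B$ and are discarded.

For each remaining $i$, choose a net point $u_i'$ within $h/n^2$ of $u_i$, and choose $b_i'\in h\mathbb Z\cap[b_i-2h,b_i-h]$. For $y\in B$,

$$\langle y,u_i\rangle\le b_i-3h\ \Longrightarrow\ \langle y,u_i'\rangle\le b_i'\ \Longrightarrow\ \langle y,u_i\rangle\le b_i.$$

The intersection $K$ of $B$ with the new halfspaces therefore lies in $K_0$. A slab of width $3h$ has Gaussian measure at most $3h$, so

$$\gamma(K_0)-\gamma(K)\le2n\bar\Phi(n)+3hN\to0.$$

In particular, $K\in\mathcal F_n$ for large $n$. ∎
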